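# Smooth orthonormal wavelets with near-optimal localness in high spatial dimension

Claude

*Autonomous unpublished manuscript*

**Abstract—** The localness of a dyadic wavelet system in $L_2(\mathbb R^n)$ is the total volume of the supports of its mother wavelets. We determine, within the factor $1/\ln 2$, the best localness of a compactly supported orthonormal wavelet basis of prescribed performance, when any finite number of mother wavelets is allowed. Let $r=\binom{n+s-1}{n}$. There are three results. First, there exist compactly supported orthonormal wavelet bases with $s$ vanishing moments, with Hölder smoothness as close to $s$ as desired, and with localness below $nr+\varepsilon$. For fixed $s$ this is polynomial in $n$, whereas the localness of tensor products is exponential. Second, every compactly supported tight wavelet frame with $s$ vanishing moments has localness at least $(\ln 2)\,nr$. Third, this lower bound depends on exact tightness: there are Riesz wavelet bases with the same smoothness and moments whose condition number is arbitrarily close to $1$ and whose localness is arbitrarily close to $0$. The constructions use a very large number of mother wavelets.

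**Index Terms—** multidimensional wavelets, orthonormal wavelets, multiwavelets, tight frames, localness, performance, lower bounds.

## I. Introduction

Given a finite set $\Psi\subset L_2(\mathbb R^n)$ of mother wavelets, write

$$X(\Psi):=\{\psi_{j,k}:=2^{jn/2}\psi(2^j\cdot-k):\ \psi\in\Psi,\ j\in\mathbb Z,\ k\in\mathbb Z^n\}$$

for the dyadic wavelet system that it generates. Hur and Ron [12] proposed to measure the localness of this system by

$$\operatorname{vol}(\Psi):=\sum_{\psi\in\Psi}|\operatorname{supp}\psi|.$$

This is the mean number of wavelets of one scale whose supports contain a given point. They weighed it against two performance grades. The Jackson grade $s_J$ is the smoothness up to which Sobolev norms control the wavelet coefficients. The Bernstein grade $s_B\le s_J$ is the smoothness up to which the coefficients characterize these norms.

By this measure the standard orthonormal wavelets are very poor in high dimension. In $\mathbb R^{10}$, the tensor product of Daubechies' 8-tap system [5] has four vanishing moments, $s_B<2$, and localness about $2.9\times10^{11}$. Hur and Ron attributed this exponential growth to the method of construction. Their L-CAMP frames [12] reach the grades $2,3,4$ with localness $O(n)$. Their later Riesz bases [13] have $s$ vanishing moments and localness below $s+1$ in every dimension.

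Those systems give up orthogonality, and their localness refers only to the analysis wavelets. Synthesis is carried out by a different, smooth, system. This leaves open the question raised by the example above. How local can a high-performance system be if it is orthonormal, so that the same functions serve for analysis and for synthesis? We answer it up to an absolute factor smaller than $1.45$.

*Theorem 1:* Let $n\ge1$, $\alpha\ge0$, and $r:=\binom{n+\lfloor\alpha\rfloor}{n}$. Let $\mathcal L(n,\alpha)$ be the infimum of $\operatorname{vol}(\Psi)$ over all finite sets $\Psi$ of compactly supported functions for which $X(\Psi)$ is an orthonormal basis of $L_2(\mathbb R^n)$ with $s_B>\alpha$. Then

$$(\ln 2)\,n\,r\ \le\ \mathcal L(n,\alpha)\ \le\ n\,r.\tag{1}$$

The same bounds hold if tight frames are admitted, or if $s_B$ is replaced by $s_J$. If $\alpha<1$ and the wavelets are required to be real-valued, the infimum equals $n$.

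Table I shows what (1) amounts to in a few cases.

**TABLE I.** The bounds (1), and the localness of the tensor-product Daubechies systems with $\lfloor\alpha\rfloor+1$ vanishing moments.

| | $\mathcal L(n,\alpha)$, $1\le\alpha<2$ | Daub 4 | $\mathcal L(n,\alpha)$, $3\le\alpha<4$ | Daub 8 |
|---|---|---|---|---|
| $n=3$ | 8.3 to 12 | 189 | 41.5 to 60 | 2401 |
| $n=5$ | 20.7 to 30 | 7533 | 194 to 280 | 521017 |
| $n=10$ | 76.2 to 110 | $6.0\times10^7$ | 1982 to 2860 | $2.9\times10^{11}$ |

The paper establishes the following more detailed statements.

(1) The upper bound is approached by bases with $s$ vanishing moments and any prescribed Hölder smoothness below $s$. It survives when each support is replaced by its bounding box.

(2) The lower bound needs neither smoothness nor a multiresolution analysis (MRA).

(3) No positive lower bound remains once the condition number is allowed to exceed $1$, by however little.

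As in the definition of a wavelet system in [12], $\Psi$ may be any finite set, and we use this freedom heavily. Our systems have far more than $2^n-1$ mother wavelets. We make no claim about their computational cost, or about the size of the constants in their Sobolev norm equivalences. The exact constant in (1) for $\alpha\ge1$ remains open.

The number $nr$ comes from Alpert's orthonormal multiwavelets [1]. When these are built from polynomials of total degree below $s$ by bisecting one coordinate at a time, their localness is at most $n\binom{n+s-1}{n}$; see [16] and [8] for constructions of this kind on binary trees. They have jumps, so that $s_B\le1/2$. Sawyer's mollified Alpert wavelets (see [15]) are smooth, but no longer orthonormal. Donovan, Geronimo and Hardin [6] obtained continuous orthonormal piecewise-polynomial wavelets on the line by placing a new MRA between the spaces of a given one, and we borrow this intertwining idea. As for lower bounds, the closest result we know is that of Cheon and Shader [4] on the minimal support of the discrete Haar basis. We know of no published family of continuous compactly supported orthonormal wavelets whose localness is polynomial in $n$.

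We use the following notation. Distances are taken in the maximum norm, $|E|$ is the Lebesgue measure of $E$, $\mathbf 1:=(1,\dots,1)$, and $Df:=2^{n/2}f(2\cdot)$. A dyadic cube of *level* $j$ is a set $2^{-j}(k+[0,1)^n)$, $k\in\mathbb Z^n$. The *density* of a periodic set is its measure, or its cardinality if it is discrete, per unit volume. Once $s$ is fixed, $\Pi$ is the space of polynomials in $n$ variables of total degree less than $s$, and $r:=\dim\Pi=\binom{n+s-1}{n}$. A function has $s$ *vanishing moments* if it is orthogonal to $\Pi$. Finally, $\operatorname{box}(\Psi)\ge\operatorname{vol}(\Psi)$ is the total volume of the smallest axis-parallel boxes containing the supports of the members of $\Psi$.

The paper is organized as follows. Section II recalls the performance grades, states the three main results, and derives Theorem 1 from them. Section III constructs the wavelet spaces, and Section IV chooses local bases in them. Section V proves the lower bounds. Two technical lemmas are proved in the appendices.

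## II. Performance and the main results

### A. The performance grades

For a frame $X(\Psi)$ and $\alpha>0$, set

$$\|f\|_{\Psi,\alpha}^2:=\sum_{\psi,j,k}2^{2j\alpha}|\langle f,\psi_{j,k}\rangle|^2 .$$

Following [12], $s_J$ is the supremum of those $\alpha$ for which $\|\cdot\|_{\Psi,\alpha}$ is bounded by a multiple of the Sobolev seminorm $|\cdot|_{W_2^\alpha}$. The grade $s_B$ is the supremum of those $\alpha$ for which the two are equivalent on $L_2(\mathbb R^n)$. The following is a standard consequence of the theory of smooth molecules.

*Result 1 ([7], [14]):* Let $X(\Psi)$ and $X(\Psi^d)$ be dual Riesz bases. Suppose that all members of $\Psi\cup\Psi^d$ are compactly supported, have $s$ vanishing moments, and lie in the Hölder class $C^\eta$, where $0<\eta<s$ is not an integer. Then $X(\Psi)$ has $s_J\ge s$ and $s_B\ge\eta$.

Conversely, for compactly supported $\Psi$,

$$s_J>\alpha\quad\Longrightarrow\quad\Psi\text{ has }\lfloor\alpha\rfloor+1\text{ vanishing moments.}\tag{2}$$

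Indeed, let $\int x^\beta\psi(x)\,dx\ne0$ with $|\beta|$ minimal, and let $f\in C_c^\infty$ equal $x^\beta$ on a cube. For large $j$, the number $|\langle f,\psi_{j,k}\rangle|$ is a fixed positive multiple of $2^{-j(|\beta|+n/2)}$ for at least a constant times $2^{jn}$ values of $k$. Hence $s_J\le|\beta|$.

### B. The main results

*Theorem 2:* Let $n,s\ge1$ be integers, let $s-1<\eta<s$, and let $\varepsilon>0$. There is a finite set $\Psi\subset C^\eta(\mathbb R^n)$ of real, compactly supported functions with $s$ vanishing moments such that $X(\Psi)$ is an orthonormal basis of $L_2(\mathbb R^n)$ and

$$\operatorname{vol}(\Psi)\le\operatorname{box}(\Psi)<nr+\varepsilon .$$

In particular, $s_J\ge s$ and $s_B\ge\eta$.

*Theorem 3:* Let $\Psi\subset L_2(\mathbb R^n)$ be a finite set of compactly supported functions with $s\ge1$ vanishing moments, and suppose that $X(\Psi)$ is a tight frame. Then $\operatorname{vol}(\Psi)\ge(\ln2)\,nr$. If the functions are real-valued, then also $\operatorname{vol}(\Psi)\ge n$.

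*Theorem 4:* Let $n,s,\eta,\varepsilon$ be as in Theorem 2. There are dual Riesz bases $X(\Psi)$, $X(\Psi^d)$ of $L_2(\mathbb R^n)$, generated by finitely many real, compactly supported $C^\eta$ functions with $s$ vanishing moments, such that $\operatorname{vol}(\Psi)<\varepsilon$ and

$$\|c\|_{\ell_2}\le\Big\|\sum_{g\in X(\Psi)}c(g)\,g\Big\|\le(1+\varepsilon)\|c\|_{\ell_2}\quad\text{for all }c\in\ell_2(X(\Psi)).$$

Again, $s_J\ge s$ and $s_B\ge\eta$.

In Theorem 4 the supports are scattered sets, and nothing is claimed about $\operatorname{box}(\Psi)$ or $\operatorname{vol}(\Psi^d)$.

*Proof of Theorem 1:* Put $s:=\lfloor\alpha\rfloor+1$. Theorem 2, with $\alpha<\eta<s$, gives the upper bounds. The lower bounds follow from (2) and Theorem 3. □

## III. The orthonormal system introduced

In this section and the next, $n,s,\eta$ are fixed, all spaces are real, and $C$ denotes constants that depend only on $n$ and $s$.

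We start with a smooth tensor-product MRA and alter its refinement step at a sparse set of places. At each such place the refined sequence is forced to be a polynomial of total degree below $s$ on a small cube, and it stays polynomial there under all further refinements. The alterations are so rare that little smoothness is lost. Nonetheless, after many levels these cubes fill nearly all of space, and on them one can imitate Alpert's construction.

### A. A modified subdivision operator

Choose a Daubechies orthonormal refinable function in $C^s(\mathbb R)$ whose shifts reproduce the polynomials of degree below $s$ [5]. Let its lowpass and highpass filters $h_0,h_1$ be supported in $\{0,\dots,L\}$, $L\ge3$, and let $\phi$ be its $n$-fold tensor product. The sequences

$$w_{\nu,k}(m):=\prod_{l=1}^nh_{\nu(l)}(m(l)-2k(l)),\qquad\nu\in\{0,1\}^n,\ k\in\mathbb Z^n,$$

form an orthonormal basis of $\ell_2:=\ell_2(\mathbb Z^n)$. The subdivision operator $Sc:=\sum_kc(k)w_{0,k}$ is an isometry of $\ell_2$, and

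$$\sum_kc(k)\phi_{j,k}=\sum_k(Sc)(k)\phi_{j+1,k}.$$

We regard $\Pi$ also as a space of sequences. The map $c\mapsto\sum_kc(k)\phi_{j,k}$ is a bijection of $\Pi$, and so $S\Pi=\Pi$. A sequence is said to be *polynomial on* a set if it agrees there with a member of $\Pi$.

Let $\Omega:=[-3L,3L]^n\cap\mathbb Z^n$, and consider two subspaces of $\ell_2(\Omega)$. The first consists of the restrictions to $\Omega$ of all sequences $Sc$. Its dimension is at most $(7L/2+1)^n$. The second consists of the vectors that are polynomial on $[-L,1]^n$. Its dimension is at least

$$(6L+1)^n-(L+2)^n\ge(7L/2+1)^n .$$

Both contain $\Pi|_\Omega$. Hence there is an orthogonal map $T_0$ of $\ell_2(\Omega)$ that fixes $\Pi|_\Omega$ pointwise and maps the first subspace into the second.

Let $P=2^p\ge64L$ be a large parameter, and put

$$\Lambda:=\tfrac{3P}{4}\mathbf 1+P\mathbb Z^n\subset2\mathbb Z^n .$$

The disjoint sets $a+\Omega$, $a\in\Lambda$, are called *windows*. Let $T$ act on each window as the translate of $T_0$, and as the identity elsewhere. Then $T$ is orthogonal on $\ell_2$, it fixes every sequence in $\Pi$, and

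$$TSc\ \text{ is polynomial on }a+[-L,1]^n\quad\text{for every }c\text{ and every }a\in\Lambda.\tag{3}$$

Our subdivision operator is $TS$. The next lemma, proved in Appendix I, describes its limit functions.

*Lemma 1:* For all sufficiently large $P$ there are isometries $F_j=D^jF_0:\ell_2\to L_2(\mathbb R^n)$ with $F_j=F_{j+1}TS$, such that the functions $\theta_{j,k}:=F_j\delta_k$ have the following properties.

(a) $\theta_{j,k}$ lies in $C^\eta$ and is supported in $2^{-j}(k+[-7L,7L]^n)$. Moreover, $\theta_{0,k+m}=\theta_{0,k}(\cdot-m)$ for $m\in P\mathbb Z^n$.

(b) For each $j$, every member of $\Pi$ is a locally finite linear combination of the $\theta_{j,k}$.

(c) The nested spaces $U_j:=F_j\ell_2$ have dense union and trivial intersection.

### B. Marked cubes

The *marked cubes* of level $i$ are the dyadic cubes $2^{-i}(a+[0,1)^n)$, $a\in\Lambda$. For a marked cube $Q$ of level at most $j$, write $2^jQ=\prod_l[u_l,v_l)$, and define

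$$A_j(Q):=\mathbb Z^n\cap\prod_l[u_l-L,v_l].$$

Since the filters are supported in $\{0,\dots,L\}$,

$$m\in A_{j+1}(Q),\quad w_{\nu,k}(m)\ne0\quad\Longrightarrow\quad k\in A_j(Q).\tag{4}$$

*Lemma 2:* Let $Q,Q'$ be marked cubes of levels at most $j$.

(a) For $a\in\Lambda$, the distance from $a+[0,1]^n$ to the boundary of $2^{j+1}Q$ is at least $8L$.

(b) The sets $A_j(Q)$ and $A_j(Q')$ are nested if the cubes are nested, and are disjoint otherwise.

(c) Each window either lies in $A_{j+1}(Q)$, or is at distance more than $2L$ from $2^{j+1}Q$.

(d) If $c$ is polynomial on $A_j(Q)$, then $TSc$ is polynomial on $A_{j+1}(Q)$.

*Proof:* Modulo $P$, each coordinate of a vertex of $2^{j+1}Q$ equals $2^t\cdot3P/4$ or $2^t(3P/4+1)$, for some $t\ge1$. These residues lie in $[0,P/2+2]$. The coordinates of the points of $a+[0,1]^n$ lie in $[3P/4,3P/4+1]$ modulo $P$. Since $P/4-2\ge8L$, this proves (a), and (c) follows.

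Nested cubes clearly have nested index sets. If $Q,Q'$ are disjoint and have levels $i\le i'$, then $2^{i'}Q$ and $2^{i'}Q'$ are at least $8L$ apart. This is obvious for $i=i'$, and follows from (a) for $i<i'$. So (b) holds.

Finally, $Sc$ is polynomial on $A_{j+1}(Q)$ by (4), and by (c) the map $T$ does not change its values there. □

Let $G_j(Q)$ be the image under $F_j$ of the sequences that are polynomial on $A_j(Q)$ and vanish elsewhere. Then $\dim G_j(Q)\le r$. The next lemma shows that refining this space creates new functions only near the boundary of $Q$.

*Lemma 3:* Let $Q$ be a marked cube of level at most $j$, and let

$$K_j(Q):=\operatorname{span}\{w_{\nu,k}:\ k\in A_j(Q),\ \nu\in\{0,1\}^n\}.$$

Then $TK_j(Q)=K_j(Q)=\ell_2(A_{j+1}(Q))\oplus N$. The space $N$ has an orthonormal basis each member of which is supported in a cube of side $L$, and within distance $2L$ of the boundary of $2^{j+1}Q$. With $N_j(Q):=F_{j+1}N$,

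$$G_j(Q)\subset G_{j+1}(Q)\oplus N_j(Q).\tag{5}$$

*Proof:* By (4), $K_j(Q)\supset\ell_2(A_{j+1}(Q))$. Both spaces are tensor products, so consider one factor. It is spanned by the univariate $w_{\nu,k}$ with $u-L\le k\le v$. It is supported in $[2u-2L,2v+L]$, and it contains $\delta_m$ for $2u-L\le m\le2v$.

Let $z$ belong to this factor and vanish on $[2u-L,2v]$. Each $w_{\nu,k}$ with $k\notin[u-L,v]$ is supported on one side of this last interval. Hence the left and right parts of $z$ are each orthogonal to all such $w_{\nu,k}$, and both belong to the factor. The factor therefore has an orthonormal basis made of the above $\delta_m$, of vectors supported in $[2u-2L,2u-L-1]$, and of vectors supported in $[2v+1,2v+L]$. The tensor products that involve at least one vector of the last two kinds form the required basis of $N$.

By Lemma 2(c), $T$ is the identity on $N$ and preserves $\ell_2(A_{j+1}(Q))$. So $TK_j(Q)=K_j(Q)$. If $F_jc\in G_j(Q)$, then $TSc\in K_j(Q)$, and Lemma 2(d) gives (5). □

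### C. The wavelet spaces

Set $J:=pP^{2n}$. A marked cube is *alive at time $j$* if its level lies in $(j-J,j]$. It is *active* at time $j$ if it is maximal among the cubes alive at that time. An index $k\in\mathbb Z^n$ is *free* at time $j$ if it lies in no $A_j(Q)$ with $Q$ alive. Our MRA is

$$V_j:=F_j\{c\in\ell_2:\ c\text{ is polynomial on }A_j(Q)\text{ for every }Q\text{ alive at time }j\}.$$

By Lemma 2(b),

$$V_j=\bigoplus_{Q\text{ active}}G_j(Q)\ \oplus\ \overline{\operatorname{span}}\{\theta_{j,k}:k\text{ free}\}.\tag{6}$$

By (3) and Lemma 2(d),

$$U_{j-J}\subset V_j\subset U_j.\tag{7}$$

A marked cube $Q$ of level $i$ is active exactly at the times $b(Q)\le j\le i+J-1$. Here $b(Q)$ is the first time $j\ge i$ at which no larger marked cube containing $Q$ is alive. Note that $b(Q)\le i+J-1$. Define

$$Z(Q):=V_{i+J}\cap F_{i+J}\,\ell_2(A_{i+J}(Q)).$$

*Lemma 4:* There is an orthogonal decomposition

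$$L_2(\mathbb R^n)=\bigoplus_{j\in\mathbb Z}R_j\ \oplus\bigoplus_{Q\text{ marked}}W(Q),\tag{8}$$

each summand of which is orthogonal to some $V_j$. For $Q$ of level $i$,

$$W(Q)=\Big(Z(Q)\oplus\bigoplus_{j=b(Q)}^{i+J-1}N_j(Q)\Big)\ominus G_{b(Q)}(Q).\tag{9}$$

Further, $R_j=D^jR_0$, and $R_0$ has an orthonormal basis that is invariant under the shifts by $2^JP\mathbb Z^n$. This basis has at most $2^nP^{-n}$ members per unit volume. Each member is a finite combination of the $\theta_{1,k}$ and is supported in a cube of side $C$.

*Proof:* Fix $j$. The words *active* and *free* refer to time $j$. We pass from $V_j$ to $V_{j+1}$ in three steps.

*Refinement.* Let $V_j^+$ consist of the functions $F_{j+1}c$, with $c\in\ell_2$ polynomial on $A_{j+1}(Q)$ for every active $Q$. By Lemma 3, $\ell_2$ is the orthogonal sum of the spaces $K_j(Q)$, $Q$ active, and of the closed span of the $Tw_{\nu,k}$, $k$ free. Since $F_{j+1}Tw_{0,k}=\theta_{j,k}$, comparison with (6) gives

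$$V_j^+=V_j\oplus\bigoplus_{Q\text{ active}}\big[(G_{j+1}(Q)\oplus N_j(Q))\ominus G_j(Q)\big]\oplus R_j^+.\tag{10}$$

Here $R_j^+$ has the orthonormal basis $\zeta_{\nu,k}:=F_{j+1}Tw_{\nu,k}$, with $\nu\ne0$ and $k$ free.

*New cubes.* Let $V_j'\subset V_j^+$ be obtained by imposing also the conditions of the marked cubes of level $j+1$. Such a cube adds no condition if it lies inside an active cube. Otherwise, let $a\in\Lambda$ be its index. Its condition is orthogonality to $F_{j+1}Y_a$, where $Y_a$ is the space of sequences supported in $a+[-L,1]^n$ and orthogonal to $\Pi$.

By (3), $Y_a$ is orthogonal to every $Tw_{0,k}$. Also, $T^{-1}Y_a$ is supported in the window $a+\Omega$. Therefore

$$F_{j+1}Y_a\subset\operatorname{span}\{F_{j+1}Tw_{\nu,k}:\ \nu\ne0,\ \operatorname{dist}(2k,a)\le4L\}.\tag{11}$$

All the indices $k$ in (11) are free. Indeed, $k\in A_j(Q)$ with $Q$ active would put $a$ within $6L$ of $2^{j+1}Q$, contrary to Lemma 2(a). The index sets that belong to different $a$ are disjoint.

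Hence $V_j'$ is given by (10) with $R_j^+$ replaced by $R_j:=R_j^+\ominus\bigoplus_aF_{j+1}Y_a$. To get a basis of $R_j$, replace each group of functions in (11) by an orthonormal basis of the complement of $F_{j+1}Y_a$ in their span.

*Old cubes.* The space $V_{j+1}$ arises from $V_j'$ by dropping the conditions of the marked cubes of level $j+1-J$. By Lemma 2(b),

$$V_{j+1}=V_j'\oplus\bigoplus_{Q\text{ of level }j+1-J}\big[Z(Q)\ominus G_{j+1}(Q)\big].$$

In particular $V_j\subset V_{j+1}$. By (7) and Lemma 1(c), $L_2(\mathbb R^n)=\bigoplus_j(V_{j+1}\ominus V_j)$. The summands that belong to one cube $Q$ telescope to (9), and this proves (8).

The definition of $R_0$ involves only marked cubes of level greater than $-J$. Its basis can therefore be chosen invariant under $2^JP\mathbb Z^n$. The bound on the supports follows from Lemma 1(a). There are at most $2^n$ basis functions per free index, so it remains to bound the density of the indices that are free at time $0$.

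If $k$ is such an index, then $k+[0,1)^n$ meets no marked cube of level in $(-J,0]$. Membership of a point in a marked cube of level $i$ has density $P^{-n}$, and depends only on the binary digits of its coordinates in the places $i-p+1,\dots,i$. These events are independent for $i=0,-p,\dots,-J+p$. The density of the free indices is thus at most

$$(1-P^{-n})^{J/p}\le e^{-P^n}\le P^{-n}.\qquad\square$$

## IV. Localness analysis

### A. Bases from trees

The following form of Alpert's construction is essentially that of Tausch and White [16].

*Lemma 5:* Consider a finite rooted tree in which each vertex has at most two children. Let the vertices carry mutually orthogonal finite-dimensional spaces $H_v$, and let $H^v$ be the sum of the spaces at $v$ and its descendants. If $G\subset H^{\rm root}$ and $\dim G\le r$, then

$$H^{\rm root}\ominus G=\bigoplus_v\Delta_v,\qquad\Delta_v\subset H^v,\quad\dim\Delta_v\le r+\dim H_v .$$

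At a leaf, $\Delta_v$ has codimension at most $r$ in $H_v$.

*Proof:* Let $G^v$ be the orthogonal projection of $G$ onto $H^v$. With $v'$ running over the children of $v$, the space $H_v\oplus\bigoplus_{v'}G^{v'}$ contains $G^v$. Let $\Delta_v$ be the complement of $G^v$ in it. Then

$$H^v\ominus G^v=\Delta_v\oplus\bigoplus_{v'}(H^{v'}\ominus G^{v'}),$$

which gives the decomposition by induction. The dimension bounds follow from $\dim G^{v'}\le\dim G^v\le r$. □

### B. The orthonormal basis

Let $Q$ be a marked cube of level $0$. Let $Q_t$ be what remains of $Q$ after the marked cubes of levels $1,\dots,t$ are removed. The number $m_t:=|Q_t|$ does not depend on $Q$.

The points that lie in a marked cube of level $-t$, and in none of level in $(-t,0]$, form a periodic set of density $P^{-n}m_t$. These sets are disjoint for $t=0,1,2,\dots$. Hence

$$\sum_{t\ge0}m_t\le P^n.\tag{12}$$

This is the argument of Kac's recurrence lemma [11].

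*Lemma 6:* For a marked cube $Q$ of level $0$, the space $W(Q)$ has an orthonormal basis $\mathcal B$ with $\operatorname{box}(\mathcal B)\le nrP^n+C$.

*Proof:* Bisect $Q$ repeatedly, going through the coordinate directions cyclically. The boxes of depth $tn$ are the dyadic subcubes of level $t$. A box of depth in $[tn,(t+1)n)$ has sides $2^{-t}$ or $2^{-t-1}$. We build two trees from these boxes.

*The interior tree.* Stop bisecting at each marked cube other than $Q$, and otherwise at depth $Jn$. The leaves partition $Q$. The marked leaves are exactly the cubes inside $Q$ that are active at time $J$. To a marked leaf $B$ attach $H_B:=G_J(B)$.

Next let $k\in A_J(Q)$ be free at time $J$. Move each coordinate of $k$ by the least amount needed to reach a point $k'\in\mathbb Z^n\cap2^JQ$. The cube $2^{-J}(k'+[0,1)^n)$ lies in no marked leaf. If $k'=k$, this is because $k$ is free. If $k'\ne k$, the cube touches $\partial Q$, which the marked leaves do not, by Lemma 2(a). So this cube is an unmarked leaf, and we attach $\theta_{J,k}$ to it.

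For an unmarked leaf $B$, let $H_B$ be the span of the attached functions. For a vertex that is not a leaf, let $H_B:=0$. By (6) and Lemma 2(b), these spaces add up to $Z(Q)$. Each has dimension at most $C$, and

$$\text{the functions in }H^B\text{ are supported within distance }8L\,2^{-J}\text{ of }B.\tag{13}$$

*The boundary tree.* Take a separate copy of all the boxes of depth at most $Jn$ whose closures meet $\partial Q$. For $b(Q)\le j<J$, attach each member of the basis of $N_j(Q)$ from Lemma 3 to a nearest cube of level $j+1$ in this tree. Let $H_B$ be the span of the functions attached to $B$.

The coefficient sequences of the functions attached to one cube are orthonormal, and are supported in a common set of at most $C$ indices. So $\dim H_B\le C$. The functions in $H^B$ are supported in a box of volume at most $C|B|$.

Join the two trees under a new root that carries the zero space. Apply Lemma 5 with $G:=G_{b(Q)}(Q)$, and choose an orthonormal basis in each $\Delta_v$. By (9), the union $\mathcal B$ of these bases is an orthonormal basis of $W(Q)$. We now add up the volumes.

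The new root contributes at most $C$. So do the leaves of the interior tree, by (13) and because they partition $Q$. In the boundary tree, the boxes of any one depth in $[tn,(t+1)n)$ have total volume at most $2n2^{-t}$. Thus this tree also contributes at most $C$.

The main contribution comes from the remaining vertices of the interior tree. Each of them yields at most $r$ functions. For $0\le t<J$, those of any one depth in $[tn,(t+1)n)$ partition $Q_t$. By (13) and (12), together they contribute at most

$$nr\sum_{t<J}m_t\,(1+32L\,2^{t-J})^n\le nr\sum_{t<J}m_t+C\sum_{t<J}2^{t-J}\le nrP^n+C.\qquad\square$$

*Proof of Theorem 2:* Let $\mathcal F$ be the union of the basis of $R_0$ from Lemma 4 and of the bases from Lemma 6, for all marked $Q$ of level $0$. These spaces are defined in terms of marked cubes of level greater than $-J$. So we may choose $\mathcal F$ invariant under the shifts by $2^{J+p}\mathbb Z^n$. It then consists of finitely many orbits. Let $\mathcal F_0$ be a set of representatives, and put

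$$\Psi:=D^{J+p}\mathcal F_0 .$$

Then $X(\Psi)=\bigcup_jD^j\mathcal F$. Since $DR_j=R_{j+1}$ and $DW(Q)=W(Q/2)$, this is an orthonormal basis by (8).

Each $\psi\in\Psi$ is a finite combination of functions $\theta_{j,k}$, so it is compactly supported and lies in $C^\eta$. It is orthogonal to some $V_j$, hence to $U_{j-J}$ by (7), and hence to $\Pi$ by Lemma 1(b).

Finally, $\operatorname{box}(\Psi)=2^{-(J+p)n}\operatorname{box}(\mathcal F_0)$ is the total box volume of $\mathcal F$ per unit volume. There are $P^{-n}$ marked cubes of level $0$ per unit volume. Lemmas 4 and 6 give

$$\operatorname{box}(\Psi)\le P^{-n}(nrP^n+C)+CP^{-n}.$$

This is less than $nr+\varepsilon$ when $P$ is large. The performance grades follow from Result 1. □

### C. Nearly orthonormal bases

The term $nrP^n$ in Lemma 6 reflects the depth of the interior tree. When a small loss of orthogonality is allowed, that tree can be made shallow with the aid of the following lemma, which is proved in Appendix II.

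*Lemma 7:* For every $r$ and $\varepsilon>0$ there is $K=K(r,\varepsilon)\ge1$ with the following property. If $M\subset\mathbb R^N$ is a subspace of dimension at most $r$, then $M^\perp$ has a basis $(y_i)$, with at most $KN$ nonzero entries in total, such that $\|c\|\le\|\sum_ic(i)y_i\|\le(1+\varepsilon)\|c\|$ for all $c$, in the Euclidean norms.

*Proof of Theorem 4:* In the proof of Lemma 6, let $Z_t$, $1\le t\le J$, be the sum of the spaces $H_B$ over those leaves of the interior tree that have level $t$. Put $\mu_t:=2^{-tn}\dim Z_t$. Then $\sum_t\mu_t\le C$, and $Z_t$ has an orthonormal basis whose members have supports of volume at most $C2^{-tn}$.

Replace the interior tree by a binary tree of depth at most $\lceil\log_2J\rceil$, whose $J$ leaves carry $Z_1,\dots,Z_J$ and whose other vertices carry $0$. Keep the boundary tree and the root, and apply Lemma 5 again.

At the leaf that carries $Z_t$, choose the basis of $\Delta_v$ by Lemma 7, in the coordinates of the orthonormal basis just described. Its total support volume is at most $CK\mu_t$. At all other vertices choose orthonormal bases. The inner vertices of the new tree contribute at most $C\sum_t\mu_t$ at each depth. We obtain a basis of $W(Q)$ with Riesz bounds $1$ and $1+\varepsilon$, and with total support volume at most $C(K+\log J)$.

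Form $\Psi$ as in the proof of Theorem 2. Since the sum (8) is orthogonal, $X(\Psi)$ is a Riesz basis with the same bounds. As $J=pP^{2n}$,

$$\operatorname{vol}(\Psi)\le CP^{-n}(K+\log J)\to0\qquad(P\to\infty).$$

The dual basis is obtained by keeping the bases of the $R_j$ and dualizing inside each finite-dimensional space $W(Q)$. It is therefore a wavelet system $X(\Psi^d)$. Compact support, smoothness and vanishing moments follow for both systems as before, and Result 1 gives the performance. □

## V. Lower bounds for tight frames

Let $\Psi$ be as in Theorem 3, normalized so that $\sum_{g\in X(\Psi)}|\langle f,g\rangle|^2=\|f\|^2$ for all $f$. Fix pointwise representatives of the mother wavelets that vanish outside a cube $[-\rho,\rho]^n$. The *level* of $g=\psi_{j,k}$ is $j(g):=j$. Put

$$\sigma(g):=\{x:g(x)\ne0\},\qquad v_\psi:=|\sigma(\psi)| .$$

We shall bound $\sum_\psi v_\psi$, which is at most $\operatorname{vol}(\Psi)$. In this section the scalars are complex, and constants may depend on $\Psi$.

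*Result 2 ([3]):* Let $E$ be a subset of positive measure of a convex body $B\subset\mathbb R^n$, and let $\pi$ be a real polynomial of degree at most $m$. Then $\sup_B|\pi|\le(4n|B|/|E|)^m\sup_E|\pi|$.

### A. A counting inequality

*Lemma 8:* There are constants $C_0,c_0>0$ such that the following hold.

(a) For each integer $q\ge0$ there is a dyadic cube $B_q$ of level $0$ with

$$\sum_{j(g)<-q}\|g\|^2_{L_2(B_q)}\le C_02^{-qn}.$$

(b) If $E$ is a measurable subset of a unit cube, $\pi\in\Pi$, and $f=\pi1_E$, then

$$\sum_{j(g)<0}|\langle f,g\rangle|^2\ge c_0|E|^{2s}\|f\|^2 .$$

*Proof:* (a) Let $w:=\sum_{\psi,k}|\psi(\cdot-k)|^2$. The cubes $2^{q+j}[1,2)^n$, $j<-q$, are disjoint subsets of $[0,1)^n$. Hence

$$\sum_{j(g)<-q}\int_{2^q[1,2)^n}|g|^2=\sum_{j<-q}\int_{2^{q+j}[1,2)^n}w\le\sum_\psi\|\psi\|^2=:C_0 .$$

One of the $2^{qn}$ unit cubes in $2^q[1,2)^n$ is then as required.

(b) We may assume $f\ne0$. Let $B$ be the unit cube enlarged by $2\rho$ on every side. Then

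$$\|f\|^2=\langle f,\pi1_B\rangle=\sum_g\langle f,g\rangle\langle g,\pi1_B\rangle .$$

If $j(g)\ge0$ and $\sigma(g)$ meets $E$, then $\sigma(g)\subset B$, and the term of $g$ vanishes by the moment conditions. The Cauchy–Schwarz inequality therefore gives

$$\|f\|^4\le\|\pi1_B\|^2\sum_{j(g)<0}|\langle f,g\rangle|^2 .$$

On at least half of $E$ we have $|\pi|^2\le2\|f\|^2/|E|$. Result 2, applied to the real and imaginary parts of $\pi$, then gives $\|\pi1_B\|^2\le C|E|^{-2s}\|f\|^2$. □

The next lemma is the main step. Its dimension count is modeled on Tverberg's proof [17] of the Graham–Pollak theorem [9].

*Lemma 9:* Let $E_1,\dots,E_k$ be disjoint subsets of $B_q$, each of measure at least $\mu$, where $c_0\mu^{2s}>C_02^{-qn}$. Then there are at least $rk-Cq$ wavelets $g$ of nonnegative level for which $\sigma(g)$ meets two or more of the $E_i$.

*Proof:* Let $\mathcal M$ consist of these wavelets, together with those of level in $[-q,0)$ for which $\sigma(g)$ meets $B_q$. There are at most $Cq$ of the latter, so it suffices to show that $\#\mathcal M\ge rk$.

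Suppose not. The space $\bigoplus_i\Pi1_{E_i}$ has dimension $rk$. It thus contains a nonzero $f=\sum_if_i$, $f_i\in\Pi1_{E_i}$, that is orthogonal to $\mathcal M$. Every $g$ of nonnegative level satisfies

$$|\langle f,g\rangle|^2\le\sum_i|\langle f_i,g\rangle|^2,$$

since either the left side is zero or $\sigma(g)$ meets at most one $E_i$. Summed over all $g\in X(\Psi)$, both sides give $\|f\|^2$. So the reverse inequality holds for the sums over the negative levels, and Lemma 8(b) gives

$$\sum_{j(g)<0}|\langle f,g\rangle|^2\ge\sum_i\sum_{j(g)<0}|\langle f_i,g\rangle|^2\ge c_0\mu^{2s}\|f\|^2 .$$

Only the levels below $-q$ contribute to the left side. By Lemma 8(a) it is at most $C_02^{-qn}\|f\|^2$, a contradiction. □

### B. Proof of Theorem 3

*The bound $(\ln2)\,nr$.* We apply Lemma 9 to small sets around random points. Let $\lambda$ be large, and put $I:=\lceil3\log_2\lambda\rceil$.

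Partition each dyadic unit cube into *atoms*: two points are in the same atom if they lie in the same dyadic cube of level $I$, and in the same sets $\sigma(g)$ with $0\le j(g)\le I$. A cube of level $I$ meets at most $C$ of these sets at each level. So a unit cube contains at most $2^{C_1I}$ atoms, for some constant $C_1$. Put $\mu:=2^{-(C_1+1)I}$, and choose $q=O(I)$ with $c_0\mu^{2s}>C_02^{-qn}$.

Take a Poisson point process of intensity $\lambda$ in $B_q$. With probability $1-o(1)$ as $\lambda\to\infty$, the following three statements hold.

- There are at least $\lambda-\lambda^{2/3}$ points. This is Chebyshev's inequality.
- Each point lies in an atom of measure at least $\mu$. Indeed, the smaller atoms have total measure at most $2^{-I}$.
- Any two points are more than $(2\rho+2)2^{-I}$ apart. Indeed, the expected number of closer pairs is $O(\lambda^22^{-I})$.

In that event the atoms $E_i$ of the points are disjoint, and no $\sigma(g)$ with $j(g)>I$ meets two of them. If $0\le j(g)\le I$ and $\sigma(g)$ meets $E_i$, then it contains $E_i$. Let $M$ be the number of wavelets of nonnegative level for which $\sigma(g)$ contains at least two of the points. Since $q=O(\log\lambda)$, Lemma 9 shows that

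$$\mathbb EM\ge(r-o(1))\lambda.\tag{14}$$

On the other hand, a Poisson variable of mean $u$ is at least $2$ with probability $\beta(u):=1-(1+u)e^{-u}$. The function $\beta$ is increasing, and so

$$\mathbb EM\le\sum_\psi\sum_{j\ge0}(2^j+2\rho+1)^n\,\beta(\lambda2^{-jn}v_\psi).\tag{15}$$

Fix $u\in[1,2^n]$ and put $\lambda=2^{mn}u$. Divide (14) and (15) by $\lambda$, substitute $i=m-j$, and let $m\to\infty$. Since $\beta(t)\le\min\{1,t^2\}$, dominated convergence gives

$$r\le\sum_\psi\sum_{i\in\mathbb Z}\frac{\beta(2^{in}u\,v_\psi)}{2^{in}u}.$$

Now integrate over $[1,2^n]$ with respect to $du/u$. The result is

$$nr\ln2\le\sum_\psi\int_0^\infty\frac{\beta(uv_\psi)}{u^2}\,du=\sum_\psi v_\psi,$$

because $\int_0^\infty\beta(u)u^{-2}\,du=\int_0^\infty\beta'(u)u^{-1}\,du=\int_0^\infty e^{-u}\,du=1$.

*The bound $n$ for real wavelets.* Here we use the random-sign proof of Hansel's lemma [10]. For $x\in B_0$ put $\kappa(x):=(g(x))_{j(g)<0}$. By Lemma 8, $\kappa$ is a nonzero element of $L_2(B_0;\ell_2)$. Since $\ell_2$ is separable, there is $z\ne0$ such that

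$$E:=\{x\in B_0:\ \|\kappa(x)-z\|<\|z\|/3\}$$

has positive measure. For $x,y\in E$ we have $\langle\kappa(x),\kappa(y)\rangle>0$.

Apply the tight frame identity to pairs of functions supported in two disjoint closed subcubes of $B_0$. Only finitely many wavelets of nonnegative level meet both subcubes. It follows that, for almost every $(x,y)\in E\times E$,

$$\sum_{j(g)\ge0}g(x)g(y)=-\langle\kappa(x),\kappa(y)\rangle<0 .$$

For such a pair, some $g$ of nonnegative level satisfies $g(x)g(y)<0$. If $I\ge1$ is an integer and $\operatorname{dist}(x,y)>2\rho2^{-I}$, then $j(g)<I$.

Give independent uniform signs $\epsilon_g$ to the finitely many $g$ with $0\le j(g)<I$ for which $\sigma(g)$ meets $B_0$. Let $E_\epsilon$ be the set of $x\in E$ with $\epsilon_gg(x)\ge0$ for all these $g$. Almost every pair of points of $E_\epsilon$ is at distance at most $2\rho2^{-I}$. Hence $|E_\epsilon|\le(4\rho)^n2^{-nI}$.

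Let $\omega(x):=\#\{(\psi,k):\psi(x-k)\ne0\}$. Taking expectations, we get

$$\int_E2^{-\sum_{j=0}^{I-1}\omega(2^jx)}\,dx\le(4\rho)^n2^{-nI}.$$

By Jensen's inequality,

$$\frac1I\sum_{j=0}^{I-1}\frac1{|E|}\int_E\omega(2^jx)\,dx\ge n-\frac CI .$$

The function $\omega$ is bounded and periodic, with mean $\sum_\psi v_\psi$. Therefore $\omega(2^j\cdot)$ converges weakly in $L_2(B_0)$ to this mean. Letting $I\to\infty$, we obtain $\sum_\psi v_\psi\ge n$. □

## Appendix I. Proof of Lemma 1

We first show that there is a constant $C_2$, independent of $P$, such that

$$\|(T-\mathrm{Id})S^td\|_\infty\le C_2\,2^{-t(s+n/2)}\|d\|_\infty,\qquad t\ge1,\quad d\in\ell_\infty.\tag{16}$$

The function $f:=\sum_kd(k)\phi_{0,k}$ has derivatives of order $s$ bounded by $C\|d\|_\infty$, and $(S^td)(k)=\langle f,\phi_{t,k}\rangle$. For $a\in\Lambda$, let $\pi\in\Pi$ be the Taylor polynomial of $f$ at $2^{-t}a$. On the window $a+\Omega$, the sequence $S^td$ differs from the polynomial sequence $k\mapsto\langle\pi,\phi_{t,k}\rangle$ by at most $C2^{-t(s+n/2)}\|d\|_\infty$. Since $T_0$ fixes polynomials and does not depend on $P$, (16) follows.

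Choose $t_0\ge1$ with $C_2\sum_{t>t_0}2^{-t(s-\eta)}\le1/2$, and let $P\ge64L\,2^{t_0}$. We claim that

$$(T-\mathrm{Id})S^td=0\quad\text{if }1\le t\le t_0\text{ and }d\text{ is supported in the windows.}\tag{17}$$

Indeed, $S^td$ is supported within distance $4L2^t$ of $2^t\Lambda\subset(P/2)\mathbb Z^n$. The windows are at distance at least $P/4-3L>4L2^t$ from this lattice.

Now fix $k$. Put $c_m:=(TS)^m\delta_k$, $d_0:=\delta_k$, and $d_m:=(T-\mathrm{Id})Sc_{m-1}$ for $m\ge1$. Then $c_m=\sum_{i\le m}S^{m-i}d_i$. For $m\ge1$, the sequence $d_m$ is supported in the windows, and

$$d_m=\sum_{t=1}^m(T-\mathrm{Id})S^td_{m-t}.$$

Let $e_m:=2^{m(\eta+n/2)}\|d_m\|_\infty$. By (16) and (17),

$$e_m\le C_2+C_2\sum_{t_0<t<m}2^{-t(s-\eta)}e_{m-t},\qquad m\ge1 .$$

By induction, $e_m\le2C_2$ for all $m\ge1$. The functions $f_m:=\sum_ld_m(l)\phi_{m,l}$ therefore satisfy

$$\|\partial^\gamma f_m\|_\infty\le C2^{m(|\gamma|-\eta)},\qquad|\gamma|\le s .$$

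Hence $\theta_{0,k}:=\sum_{m\ge0}f_m$ converges in $C^{s-1}$. For $|\gamma|=s-1$, the increment of $\partial^\gamma\theta_{0,k}$ over a distance $h\le1$ is at most

$$C\sum_m\min\{2^{m(s-1-\eta)},\ h\,2^{m(s-\eta)}\}=O(h^{\eta-s+1}).$$

So $\theta_{0,k}\in C^\eta$.

The $m$th partial sum of this series is $\sum_lc_m(l)\phi_{m,l}$. Since $TS\delta_l$ is supported in $2l+[-7L,7L]^n$, all the partial sums are supported in $k+[-7L,7L]^n$. Thus they converge in $L_2$ as well. For fixed $m$ and varying $k$ they are orthonormal, because $TS$ is an isometry. Hence the $\theta_{0,k}$ are orthonormal, and

$$F_jc:=\lim_{m\to\infty}\sum_l((TS)^mc)(l)\,\phi_{j+m,l}$$

defines isometries with $F_j=D^jF_0=F_{j+1}TS$. The shift relation in (a) holds because $T$ commutes with the shifts by $P\mathbb Z^n$. This proves (a).

If $c\in\Pi$, then $(TS)^mc=S^mc$. Therefore $\sum_kc(k)\theta_{j,k}=\sum_kc(k)\phi_{j,k}$, and (b) follows.

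The orthogonal projector onto $U_j$ has the kernel $2^{jn}\mathcal K(2^jx,2^jy)$, where $\mathcal K(x,y):=\sum_k\theta_{0,k}(x)\theta_{0,k}(y)$. The function $\mathcal K$ is bounded, and it vanishes for $\operatorname{dist}(x,y)>14L$. By (b) and orthonormality, $\int\mathcal K(x,y)\,dy=1$. For a continuous, compactly supported $f$, the projections of $f$ thus converge in $L_2$ to $f$ as $j\to\infty$, and to $0$ as $j\to-\infty$. This proves (c). □

## Appendix II. Proof of Lemma 7

We use the sparsification theorem of Batson, Spielman and Srivastava.

*Result 3 ([2]):* Let $d\ge2$ be an integer. Let $(v_i)$ be finitely many vectors in an $m$-dimensional Euclidean space, with $\sum_iv_iv_i^T=\mathrm{Id}$. Then there are weights $t_i\ge0$, at most $dm$ of them nonzero, such that the spectrum of $\sum_it_iv_iv_i^T$ lies in $[1,(\sqrt d+1)^2/(\sqrt d-1)^2]$.

Let $u_1,\dots,u_m$, $m\le r$, be an orthonormal basis of $M$. We may assume $m<N$. For a set $A$ of $m+1$ coordinates, define $v_A\in\mathbb R^N$ by letting $\langle y,v_A\rangle$ be the minor of the matrix $[u_1,\dots,u_m,y]$ on the rows $A$. Then $v_A\in M^\perp$, and $v_A$ is supported in $A$. By the Cauchy–Binet formula, $\sum_A\langle y,v_A\rangle^2=\|y\|^2$ for $y\in M^\perp$.

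Apply Result 3 in $M^\perp$, with $d$ so large that the upper spectral bound is at most $1+\varepsilon$. We obtain a symmetric matrix $\Gamma=\sum_At_Av_Av_A^T$ that vanishes on $M$, and whose spectrum on $M^\perp$ lies in $[1,1+\varepsilon]$. It has at most $K_0N$ nonzero entries, where $K_0:=d(r+1)^2$.

Number the coordinates so that the first $m$ columns of $\Gamma$ are the sparsest. Together these columns have at most $mK_0$ nonzero entries. Let $M_0$ be the span of the first $m$ coordinate vectors $\delta_1,\dots,\delta_m$. Choose an orthogonal map $O$ that carries $M_0$ onto $M$ and is the identity on $(M+M_0)^\perp$. The vectors $O\delta_i$, $i>m$, form an orthonormal basis of $M^\perp$. So the vectors $y_i:=\Gamma O\delta_i$, $i>m$, form a basis of $M^\perp$ with the required Riesz bounds.

Since $O\delta_i-\delta_i\in M+M_0$, we have $y_i\in\Gamma\delta_i+\Gamma M_0$. The total number of nonzero entries of the $y_i$ is therefore at most $K_0N+NmK_0\le(r+1)K_0N$. □
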